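# SHARP ASYMPTOTICS FOR MOMENT BOUNDS ON SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, or a Bernstein–Markov measure with bounded density on a regular compact set. Given a closed semialgebraic set $S$, we find the asymptotics, as $r\to\infty$, of the largest and smallest values of $\nu(S)$ over all measures $\nu$ with the moments of $\mu$ up to order $2r$. In the compact case we assume that almost all of $\partial S$ within the support lies in an open subset of the support where the density is continuous. The leading error term is an explicit weighted area of $\partial S$. We also prove that the lowest-order semidefinite relaxation of Lasserre has the same leading error term, whatever polynomials are used to describe $S$.

*AMS 2020 subject classifications.* 60E15, 44A60, 41A44, 90C22.

*Key words and phrases.* Chebyshev–Markov–Stieltjes inequalities, moment problem, semidefinite relaxation, one-sided approximation, Baran metric.

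## 1. Introduction

Let $\mu$ be a probability measure on $\mathbb R^n$, and let $\Phi_d$ be the set of probability measures whose moments of order at most $d$ agree with those of $\mu$. We ask how accurately these moments determine the probability of a set $S$, and how much of that accuracy a semidefinite program can recover.

On the real line the answer is classical. For a half-line, the Chebyshev–Markov–Stieltjes theorem says that the values $\nu(S)$, $\nu\in\Phi_{2r}$, fill an interval whose length is the maximal mass at the endpoint (see Krein and Nudel'man [16]). This mass is the Christoffel function, whose asymptotics are known in great generality (Totik [21]).

In several variables the canonical representations behind that theorem are not available, and computing the tight bound is NP-hard in general (Bertsimas and Popescu [2]). Lasserre [17] introduced semidefinite relaxations $\mathbb Q_r$ for semialgebraic $S$. He proved that the first relaxation is exact for intervals and, with moments up to order two, for convex sets defined by concave quadratics. He also found it exact in examples with higher moments, even when $S$ is neither convex nor connected.

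The same construction underlies the volume hierarchy of Henrion, Lasserre and Savorgnan [7]. Korda and Henrion [15] bounded its error by $O(1/\log\log r)$. Schlosser, Tacchi and Lazarev [20] obtained algebraic rates, with exponents that deteriorate with the dimension. These estimates rest on effective versions of Putinar's theorem, and they do not separate the error due to relaxation from the error due to having only finitely many moments.

The dual problem is one-sided approximation of $\mathbb 1_S$. For band-limited majorants, extremal functions are known in special geometries, such as half-lines and balls (Vaaler [22], Holt and Vaaler [9]). Colzani, Gigante and Travaglini [6] treat general sets without sharp constants. Under the Gaussian measure, Klivans, O'Donnell and Servedio [13] bound two-sided polynomial approximation by the Gaussian surface area. Recent one-sided bounds are in [14] and [23]. They concern high dimensions and do not give an asymptotic constant.

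In this paper we determine the leading term of both the tight bound and its relaxation. For compactly supported $\mu$ with density $w$, under Assumptions 2.1 and 2.2 below, both equal
$$
\mu(S)+\frac{\pi}{2r}\int_{\partial S}\kappa(x)\,w(x)\,\delta^*(x,\mathbf n(x))\,d\mathcal H^{n-1}(x)+o(1/r).
$$
Here $\mathbf n$ is the unit normal, $\kappa\in\{1,2\}$ counts the sides of $\partial S$ that lie outside $S$, and $\delta^*$ is the dual of the Baran metric of the support. For the Gaussian measure, $r$ is replaced by $\sqrt r$ and $\delta^*$ by $1$.

Two conclusions follow under the same assumptions. First, the Chebyshev–Markov–Stieltjes theorem holds to leading order in every dimension: the range of $\nu(S)$ is as long as the maximal mass of $\partial S$. Second, the first relaxation loses nothing to leading order. This needs no convexity or compactness of $S$, no Archimedean condition and no constraint qualification. The results are asymptotic, with $n$, $\mu$ and $S$ fixed, and we give no rate for the remainder.

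The proof uses no multivariate Positivstellensatz. A feasible solution of $\mathbb Q_r$ defines a bounded form on $L^2(\mu)$. We localize this form near $\partial S$ and test it against waves in the normal direction. This reduces the problem to one variable, where nonnegative functions are squares. The main proofs are collected in Section 5.

## 2. Notation and definitions

Let $\mu$ be a probability measure with bounded density $w$ and support $E$. Write $\|p\|_E=\sup_E|p|$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For compact $E$, the pluricomplex Green function is
$$
V(z)=\sup\Big\{\frac{\log|p(z)|}{\deg p}:\ \deg p\ge1,\ \|p\|_E\le1\Big\},\qquad z\in\mathbb C^n,
$$
and $E$ is called *regular* if $V$ is continuous (see [12]).

**ASSUMPTION 2.1.** *One of the following holds.*

(C) *$E$ is compact and regular, and $w$ is continuous on an open set $U\subset E$. Moreover, $\mu$ has the Bernstein–Markov property: for every $\varepsilon>0$ there is a $C$ with $\|p\|_E\le Ce^{\varepsilon\deg p}\int|p|\,d\mu$ for all polynomials $p$. We put $\lambda=r$.*

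(G) *$\mu$ is the standard Gaussian measure. We put $U=\mathbb R^n$ and $\lambda=\sqrt r$.*

Case (C) includes every positive continuous density on a convex body, or on a compact semialgebraic set that is the closure of its interior (see [19]).

*The metric.* In case (G) let $\delta(x,v)=|v|$. In case (C), for $x\in U$, let
$$
\delta(x,v)=\sup\frac{|\partial_vT(x)|}{k\sqrt{1-T(x)^2}}. \tag{2.1}
$$
The supremum is over $k\ge1$ and real polynomials $T$ with $\deg T\le k$, $\|T\|_E\le1$ and $|T(x)|<1$. It is finite by Bernstein's inequality on a segment, and linear $T$ give $\delta(x,v)\ge|v|/\operatorname{diam}E$. Thus $\delta(x,\cdot)$ is a norm. Its dual norm is
$$
\delta^*(x,\xi)=\max_{v\ne0}\frac{\xi\cdot v}{\delta(x,v)}.
$$
Lemma 5.1 shows that $\delta$ is continuous and equals $\lim_{s\downarrow0}V(x+isv)/s$, which is the Baran metric [1, 5]. The known formulas for that metric give
$$
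\delta^*(x,\xi)=\sqrt{|\xi|^2-(x\cdot\xi)^2}\ \text{ on the unit ball},\qquad
\delta^*(x,\xi)=\sum_l|\xi_l|\sqrt{1-x_l^2}\ \text{ on }[-1,1]^n.
$$

*The set.* Every closed semialgebraic set is a finite union
$$
S=\bigcup_jS_j,\qquad S_j=\{x:\ g_{jk}(x)\ge0\text{ for all }k\}, \tag{2.2}
$$
with finitely many nonzero polynomials $g_{jk}$ ([4], Theorem 2.7.2). We fix any such description and exclude the trivial cases $S=\emptyset$ and $S=\mathbb R^n$.

Let $G=\prod g_{jk}$ and $D=\deg G$. Then $G$ vanishes on $\partial S$. Call $x\in\partial S$ *ordinary* if exactly one irreducible factor $t$ of $G$ vanishes at $x$, and $\nabla t(x)\neq0$. The other points of $\partial S$ form a closed set of dimension at most $n-2$.

Near an ordinary point $x$, each $g_{jk}$ has the form $t^mh$ with $h(x)\neq0$. Hence $S$ locally contains $\{t=0\}$ and misses one or both of $\{t>0\}$ and $\{t<0\}$. Let $\kappa(x)$ be the number of sides that it misses, let $\mathbf n=\nabla t/|\nabla t|$, and define
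$$
\mathcal A(S)=\int_{\partial S\cap U}\kappa(x)\,w(x)\,\delta^*(x,\mathbf n(x))\,d\mathcal H^{n-1}(x). \tag{2.3}
$$
This is finite, because $\delta^*(x,\mathbf n)$ is bounded and the area of an algebraic hypersurface in a ball grows polynomially with the radius.

**ASSUMPTION 2.2.** $\mathcal H^{n-1}\big((\partial S\cap E)\setminus U\big)=0$.

This is automatic in case (G). In case (C) it allows $\partial S$ to cross $\partial E$.

*The relaxation.* For $y=(y_\alpha)_{|\alpha|\le2r}$, let $L_y$ be the linear functional with $L_y(x^\alpha)=y_\alpha$. The condition $M_s(gy)\succeq0$ means that $L_y(g|p|^2)\ge0$ whenever $\deg p\le s$. With $d_{jk}=\lceil\deg g_{jk}/2\rceil$, consider
$$
\mathbb Q_r\to\begin{cases}
\sup\ \sum_jy^j_0,\\
M_r(y^j)\succeq0,\quad M_{r-d_{jk}}(g_{jk}y^j)\succeq0,\quad M_r(z)\succeq0,\\
\sum_jy^j_\alpha+z_\alpha=\int x^\alpha\,d\mu,\qquad|\alpha|\le2r.
\end{cases} \tag{2.4}
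$$
For one piece this is program (3.2) of [17]; unions appear in Section 4 of that paper. It is the relaxation of lowest order that can use all moments up to order $2r$. Splitting $\nu\in\Phi_{2r}$ into parts carried by the $S_j$ and by $S^c$ shows that $\nu(S)\le\sup\mathbb Q_r$.

**REMARK 2.3.** Let $X=E$ or $X=\mathbb R^n$. A nonzero polynomial that is nonnegative on $X$ has positive $\mu$-integral. So the moments of $\mu$ are interior to the moment cone of $X$, and Isii's duality theorem [11] gives, for every Borel set $A$,
$$
\sup_{\nu\in\Phi_d,\ \nu(X)=1}\nu(A)=\inf\Big\{\int p\,d\mu:\ \deg p\le d,\ p\ge\mathbb 1_A\text{ on }X\Big\}. \tag{2.5}
$$

## 3. Upper bounds on $\nu(S)$

**THEOREM 3.1.** *Let $S$ be a closed semialgebraic set, and let Assumptions 2.1 and 2.2 hold. Then, as $r\to\infty$,*
$$
\sup_{\nu\in\Phi_{2r}}\nu(S)=\mu(S)+\frac{\pi\mathcal A(S)}{2\lambda}+o(1/\lambda). \tag{3.1}
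$$
*The same holds if $\nu$ is required to be supported on $E$.*

By (2.5), this also gives the error of best one-sided $L^1(\mu)$ approximation of $\mathbb 1_S$ by polynomials. Odd orders follow by monotonicity.

**THEOREM 3.2.** *Under the same assumptions, for every description (2.2) of $S$,*
$$
\sup\mathbb Q_r=\mu(S)+\frac{\pi\mathcal A(S)}{2\lambda}+o(1/\lambda). \tag{3.2}
$$
*In particular, if $\mathcal A(S)>0$, then*
$$
\frac{\sup\mathbb Q_r-\mu(S)}{\sup_{\nu\in\Phi_{2r}}\nu(S)-\mu(S)}\longrightarrow1 .
$$

**REMARK 3.3.** One may strengthen $\mathbb Q_r$ by raising its order while keeping the same moment data, by adding products of constraints, or by adding localizing constraints for $E$. The resulting value lies between $\sup\mathbb Q_r$ and the tight bound over measures on $E$, so (3.2) is unchanged. In particular, under Assumptions 2.1 and 2.2, formula (3.2) is the error law of the volume hierarchy of [7] with objective the total mass and without Stokes constraints.

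**EXAMPLE 1.** Let $\mu$ be uniform on the unit ball of $\mathbb R^n$, and let $S$ be the concentric ball of radius $0<a<1$. Then
$$
\sup\mathbb Q_r=a^n+\frac{\pi na^{n-1}\sqrt{1-a^2}}{2r}+o(1/r).
$$
The degenerate description $(a^2-|x|^2)^3\ge0$ gives the same expansion.

**EXAMPLE 2.** Let $\mu$ be uniform on $[-1,1]^2$, and let $S$ be the centered disc of radius $0<a<1$. Here symmetry does not reduce the problem to one variable. Evaluating (2.3) gives
$$
\sup\mathbb Q_r=\frac{\pi a^2}4+\frac{\pi}{2r}\big(a+(1-a^2)\operatorname{artanh}a\big)+o(1/r).
$$

**EXAMPLE 3.** Let $\mu$ be Gaussian, and let the semialgebraic set $S$ be the closure of its interior. Then $\mathcal A(S)$ is the Gaussian surface area of $S$, and
$$
\lim_{d\to\infty}\sqrt{2d}\,\Big(\sup_{\nu\in\Phi_d}\nu(S)-\mu(S)\Big)=\pi\mathcal A(S).
$$

For the tight bound, the boundary need not be algebraic.

**THEOREM 3.4.** *Let Assumption 2.1 hold, and let $S$ be a compact domain whose boundary is a $C^\infty$ hypersurface contained in $U$. Then the conclusions of Theorem 3.1 hold, with $\kappa=1$.*

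## 4. Lower bounds on $\nu(S)$

Let $S'$ be the closure of $S^c$, and let $\mathbb Q_r'$ be the program (2.4) for any description of $S'$.

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, both $\inf_{\nu\in\Phi_{2r}}\nu(S)$ and its lower bound $1-\sup\mathbb Q_r'$ equal*
$$
\mu(S)-\frac{\pi}{2\lambda}\int_{\partial S\cap U}(2-\kappa)\,w\,\delta^*(x,\mathbf n)\,d\mathcal H^{n-1}+o(1/\lambda).
$$
*Consequently,*
$$
\lim_{r\to\infty}\lambda\Big(\sup_{\Phi_{2r}}\nu(S)-\inf_{\Phi_{2r}}\nu(S)\Big)
=\lim_{r\to\infty}\lambda\sup_{\Phi_{2r}}\nu(\partial S)
=\pi\int_{\partial S\cap U}w\,\delta^*(x,\mathbf n)\,d\mathcal H^{n-1}. \tag{4.1}
$$

PROOF. The functions $\mathbb 1_{S^c}$ and $\mathbb 1_{S'}$ have the same polynomial majorants on $\mathbb R^n$. So (2.5) gives $\inf\nu(S)=1-\sup\nu(S')$. Also $\mu(S')=1-\mu(S)$ and $\partial S'\subset\partial S$. At an ordinary point with $\kappa=1$, the set $S'$ misses one side. An ordinary point with $\kappa=2$ is interior to $S'$. Theorems 3.1 and 3.2 for $S'$ now give the first statement. For (4.1), apply Theorem 3.1 also to $S$ and to the set $\partial S$, which misses both sides. $\square$

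Formula (4.1) is the asymptotic multivariate form of the Chebyshev–Markov–Stieltjes theorem.

## 5. Proofs

Since
$$
\sup_{\nu\in\Phi_{2r},\ \nu(E)=1}\nu(S)\ \le\ \sup_{\nu\in\Phi_{2r}}\nu(S)\ \le\ \sup\mathbb Q_r,
$$
it suffices to bound the left side from below (Section 5.2) and the right side from above (Sections 5.3–5.6).

We write $f(x)=\int\hat f(\xi)e^{i\xi\cdot x}d\xi$ and call the support of $\hat f$ the *spectrum* of $f$. The Chebyshev polynomials are denoted by $\mathsf T_m$ and $\mathsf U_m$. We use two classical facts about functions on $\mathbb R$.

*Factorization* ([3], Section 7.5). A nonnegative integrable function with spectrum in $[-2\sigma,2\sigma]$ equals $|a|^2$ for some $a\in L^2$ with spectrum in $[-\sigma,\sigma]$.

*Beurling's theorem* (see [22]). Let $H=\mathbb 1_{[0,\infty)}$. If $F\ge H$ is entire of exponential type at most $\sigma$, then $\int(F-H)\ge\pi/\sigma$. For $\sigma=2\pi$, equality is attained by the bounded majorant
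$$
B(u)=1+\frac{\sin^2\pi u}{\pi^2}\Big(\frac1u-\sum_{l\ge1}\frac1{(u+l)^2}\Big). \tag{5.1}
$$

### 5.1. Growth of polynomials

**LEMMA 5.1.** *In case (C), $\delta$ is continuous on $U\times\mathbb R^n$. If $x\in U$ and $\beta>\delta(x,v)$, then*
$$
V(x+\zeta v)\le\beta|\operatorname{Im}\zeta|\qquad\text{for all small }\zeta\in\mathbb C. \tag{5.2}
$$
*Moreover, $\delta(x,v)=\lim_{s\downarrow0}V(x+isv)/s$.*

PROOF. Take $|v|=1$. Let $\varpi(\tau)$ be the supremum of $V$ on the closed $\tau$-neighborhood of $E$ in $\mathbb C^n$. By regularity, $\varpi(\tau)\to0$ as $\tau\to0$. Let $R=2\operatorname{diam}E$, and let the ball of radius $2\rho$ about $x$ lie in $U$. For $a\in E$ and $\varepsilon>0$, put
$$
W_a(z)=(1-|z-a|^2/R^2)^{\lceil\varepsilon k\rceil}.
$$
On $E$ we have $0<W_a\le1$ and $|\partial_vW_a|\le(2/R)\lceil\varepsilon k\rceil W_a$. Also $W_a(z)\le e^{-\varepsilon k\rho^2/R^2}$ if $z\in E$ and $|z-a|\ge\rho$.

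The function $\delta(\cdot,v)$ is lower semicontinuous by (2.1). For upper semicontinuity, let $(T,k)$ be admissible in (2.1) at a point $x'$. Replacing $(T,k)$ by $(\mathsf T_m\circ T,mk)$, for a large $m$ with $|\mathsf T_m(T(x'))|<1$, does not change the quotient. So we may assume $k\ge2/\varepsilon$.

Suppose that $|x'-x|<\rho$ and $\varpi(|x'-x|)\le\varepsilon\rho^2/R^2$. Then $T(z+x'-x)W_x(z)$ is bounded by $1$ on $E$ and has degree at most $(1+3\varepsilon)k$. Its value and gradient at $x$ are those of $T$ at $x'$. Hence $\delta(x',v)\le(1+3\varepsilon)\delta(x,v)$. This proves continuity in $x$. Joint continuity follows because each $\delta(x,\cdot)$ is a norm.

To prove (5.2), choose $\beta_0\in(\delta(x,v),\beta)$ and shrink $\rho$ so that $\delta(\cdot,v)<\beta_0$ on the ball of radius $2\rho$. On that ball, $|\partial_vP|\le\beta_0(\deg P)\|P\|_E$ for every real polynomial $P$. Fix $\varepsilon$ so small that
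$$
\beta_0(k+2\lceil\varepsilon k\rceil)+(2/R)\lceil\varepsilon k\rceil\le\beta k
$$
for large $k$. Then fix $\tau>0$ with $\varpi(\tau)\le\varepsilon\rho^2/R^2$.

Let $|x'-x|<\rho$, let $T$ be real with $\deg T\le k$ and $\|T\|_E\le1$, and put $N_l=\|W_{x'}\partial_v^lT\|_E$. Within distance $\rho$ of $x'$, the product rule gives
$$
|W_{x'}\partial_v^{l}T|\le\beta kN_{l-1}.
$$
On the rest of $E$, Cauchy's estimate $|\partial_v^lT|\le l!\,\tau^{-l}e^{k\varpi(\tau)}$ gives $|W_{x'}\partial_v^lT|\le(l/\tau)^l$. By induction, $N_l\le(\beta k)^l$ for $l\le\beta\tau k$. Taylor's formula at $x'$ now yields
$$
|T(x'+isv)|\le e^{\beta k|s|}+e^{k\varpi(\tau)}\sum_{l>\beta\tau k}(|s|/\tau)^l\le e^{\beta k|s|}+2
$$
for real $|s|\le s_0$, where $s_0>0$ is independent of $k$, $T$ and $x'$. Apply this to the real and imaginary parts of high powers of any polynomial bounded by $1$ on $E$. We obtain $V(x'+isv)\le\beta|s|$, which is (5.2).

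Finally, if $(T,k)$ is admissible, the Green function of $[-1,1]$ at $T(z)$ is at most $kV(z)$. Expanding at $z=x+isv$ gives Baran's inequality $\delta(x,v)\le\liminf_{s\downarrow0}V(x+isv)/s$. Together with (5.2), this proves the last statement. $\square$

**LEMMA 5.2.** *Let $\deg p_r\le2r$ and $\sup_r\int|p_r|\,d\mu<\infty$. If $x\in U$ and $\beta>\delta(x,v)$, there is a $\rho>0$ such that*
$$
|p_r(x+\zeta v)|\le\exp\big(o(\lambda)+2\beta\lambda|\operatorname{Im}\zeta|\big),\qquad|\zeta|\le\rho.
$$

PROOF. In case (C), combine $|p_r|\le\|p_r\|_Ee^{2rV}$, the Bernstein–Markov property and (5.2).

In case (G), let $h_k$ be the orthonormal Hermite functions. They satisfy $h_k''=(z^2-2k-1)h_k$, and on $\mathbb R$ we have $|h_k|\le1$ and $|h_k'|\le\sqrt{2k+2}$. Put $K=\sqrt{2k+2+R^2}$. Gronwall's inequality for $|h_k|+|h_k'|/K$ on vertical segments gives
$$
|h_k(z)|\le 2e^{K|\operatorname{Im}z|}\le C_Re^{\sqrt{2k}\,|\operatorname{Im}z|},\qquad|z|\le R.
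$$
Now $p_r(z)e^{-z\cdot z/2}=\sum_{|\alpha|\le2r}c_\alpha\prod_lh_{\alpha_l}(z_l)$, where $|c_\alpha|\le C\int|p_r|\,d\mu$. There are $O(r^n)$ terms, and $\sum_l\sqrt{2\alpha_l}\,|v_l|\le2\lambda|v|$ by the Cauchy–Schwarz inequality. $\square$

### 5.2. The estimate from below

We use a normal family argument of the kind that Lubinsky [18] used for universality limits.

**PROPOSITION 5.3.** *If $\deg p_r\le2r$ and $p_r\ge\mathbb 1_S$ on $E$, then*
$$
\liminf_{r\to\infty}\lambda\int(p_r-\mathbb 1_S)\,d\mu\ge\frac\pi2\mathcal A(S).
$$

PROOF. We may assume that $\int|p_r|\,d\mu$ is bounded. Let $x\in\partial S\cap U$ be ordinary. Let $v$ be transversal to $\partial S$ at $x$, pointing into $S$ if $\kappa(x)=1$. For small $|s|$, we have $x+sv\in S$ exactly when $s\in J$, where $J=[0,\infty)$ if $\kappa(x)=1$ and $J=\{0\}$ otherwise. Put $F_r(u)=p_r(x+uv/\lambda)$. We claim that for every small $\rho>0$,
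$$
\liminf_{r\to\infty}\int_{-\rho\lambda}^{\rho\lambda}(F_r-\mathbb 1_J)\,du\ge\frac{\pi\kappa(x)}{2\delta(x,v)}. \tag{5.3}
$$

Fix $\beta>\delta(x,v)$. The integrand is nonnegative, so we may shrink $\rho$ until Lemma 5.2 applies. We may also pass to a subsequence along which the integrals converge to their lower limit, assumed finite.

The primitive $P_r(u)=\int_0^uF_r$ satisfies $|P_r(u)|\le|u|+C$ on $[-\rho\lambda,\rho\lambda]$. Consider $P_r(u)e^{2i\beta u}/(u+i)$ on the upper half-disc of radius $\rho\lambda$. It is bounded by a constant on the diameter, and by $e^{o(\lambda)}$ on the arc. Seen from a fixed bounded set, the arc has harmonic measure $O(1/\lambda)$. The two-constants theorem and reflection give
$$
\limsup_r|P_r(u)|\le C(1+|u|)e^{2\beta|\operatorname{Im}u|},
$$
locally uniformly in $\mathbb C$.

Hence a subsequence of $F_r=P_r'$ converges locally uniformly to an entire function $F\ge\mathbb 1_J$ of exponential type at most $2\beta$. By Fatou's lemma, $\int(F-\mathbb 1_J)$ is at most the left side of (5.3). If $\kappa(x)=1$, Beurling's theorem bounds this integral below by $\pi/(2\beta)$. If $\kappa(x)=2$, write $F=|a|^2$ with the spectrum of $a$ in $[-\beta,\beta]$. Then $1\le|a(0)|^2\le(\beta/\pi)\int F$. Letting $\beta\downarrow\delta(x,v)$ proves (5.3).

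Now fix $\eta>0$. Choose finitely many disjoint compact sets $A_l$ of ordinary points in $U\cap\{w>0\}$ that carry all but $\eta$ of the integral (2.3). By continuity of $\delta$, we can take them so small that one vector $v_l$ serves as $v$ throughout $A_l$ and satisfies
$$
|\mathbf n\cdot v_l|\ge(1-\eta)\,\delta^*(x,\mathbf n)\,\delta(x,v_l)\qquad\text{on }A_l.
$$
For small $\rho$, the maps $(x,s)\mapsto x+sv_l$ on $A_l\times[-\rho,\rho]$ are injective and have disjoint images in $U$. Their Jacobians are $|\mathbf n\cdot v_l|$, and $w(x+sv_l)\ge(1-\eta)w(x)$. Integrate $p_r-\mathbb 1_S\ge0$ over these images only. Fatou's lemma and (5.3) give the lower bound $(1-\eta)^2(\pi/2)(\mathcal A(S)-\eta)$. Let $\eta\to0$. $\square$

### 5.3. Functions that are nearly polynomials

From now on, functions may depend on $r$ and on auxiliary parameters. All estimates are for large $r$, and are uniform in those parameters and in the feasible solution of $\mathbb Q_r$.

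A quantity is *moderate* if it is $O(\lambda^N)$ for some $N$, and *negligible* if it is $O(\lambda^{-N})$ for every $N$. We write $a\simeq b$ if $a-b$ is negligible. We write $a\lessapprox b$ if $\operatorname{Re}(a-b)$ is bounded above by a negligible quantity.

Let $\omega=1$ in case (C), and $\omega(x)=e^{|x|^2/4}$ in case (G). Then $\omega^\theta\in L^2(\mu)$ for $\theta<1$. A continuous function $f$ on $E$ has *order* $\theta>0$ if

- $\sup_E|f|\,\omega^{-\theta}$ is moderate, and
- some polynomial $p$ of degree at most $\theta r$ makes $\sup_E|f-p|\,\omega^{-\theta}$ negligible.

We call $p$ an *approximant* of $f$. Orders add under multiplication, and the product of approximants is an approximant of the product. We call $f$ *slow* if it has every positive order. Polynomials of bounded degree with moderate coefficients are slow.

**LEMMA 5.4.** *There is a $c_0>0$, equal to $1$ in case (G), such that the following hold whenever $0<\theta'<\theta$.*

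(a) *For $|\xi|\le c_0\theta'\lambda$, the function $e^{i\xi\cdot x}$ differs on $E$ from a polynomial of degree at most $\theta r$ by $O(e^{-cr})\,\omega^\theta$, for some $c>0$.*

(b) *If $\int|\hat f|$ is moderate and $\int_{|\xi|>c_0\theta'\lambda}|\hat f|$ is negligible, then $f$ has order $\theta$. In particular, functions in a bounded subset of $C_c^\infty$ are slow.*

(c) *Let $\chi\in C_c^\infty$, and let the real function $\psi$ range over a bounded subset of $C^\infty$ near $\operatorname{supp}\chi$. If $|\nabla\psi|\le c_0\theta'$ on $\operatorname{supp}\chi$, then $\chi e^{i\lambda\psi}$ has order $\theta$.*

PROOF. (a) In case (C), let $|x|\le R$ on $E$ and take $c_0=1/(3R)$. The Taylor polynomial of degree $k=\lfloor\theta r\rfloor$ has error at most $(|\xi|R)^{k+1}/(k+1)!\le(e/3)^{k+1}$.

In case (G), write $\xi\cdot x=su$, with $s=|\xi|/\sqrt\theta$ and $u$ a linear form satisfying $|u|\le\sqrt\theta|x|$. The Hermite expansion is
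$$
e^{isu}=e^{-s^2/2}\sum_k(is)^k\mathrm{He}_k(u)/k!.
$$
By Cramér's inequality $|\mathrm{He}_k(u)|\le C\sqrt{k!}\,e^{u^2/4}$, the $k$th term is at most $C(qe^{1-q})^{k/2}\omega^\theta$, where $q=s^2/k$. For $k>\theta r$ we have $q\le(\theta'/\theta)^2<1$. So the tail is exponentially small.

(b) Integrate (a) against $\hat f$.

(c) Fix $\theta''\in(\theta',\theta)$. For $|\xi|\ge c_0\theta''\lambda$, the gradient of $\lambda\psi-\xi\cdot x$ has length at least $c|\xi|$ on $\operatorname{supp}\chi$. Integration by parts shows that the Fourier transform of $\chi e^{i\lambda\psi}$ is $O(|\xi|^{-N})$ for these $\xi$, for every $N$. Apply (b). $\square$

The next lemma reaches the largest possible frequency. Products of Chebyshev polynomials were used for a related purpose by Huang [10], who identified the local scaling limits of polynomials on symmetric convex bodies.

**LEMMA 5.5.** *Let $t$ be real and smooth near $x_0\in U$, and let $\sigma>0$ satisfy $\sigma\delta^*(x_0,\nabla t(x_0))<1$. There are a neighborhood $O$ of $x_0$ and a $\theta<1$ such that, for every $\chi\in C_c^\infty(O)$, the functions $\chi e^{i\lambda st}$, $|s|\le\sigma$, have order $\theta$.*

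PROOF. Case (G) is Lemma 5.4(c). In case (C), let $a=\sigma\delta^*(x_0,\nabla t(x_0))$ and choose $\eta>0$ with $a+3\eta<1$.

By (2.1), the unit ball of $\delta^*(x_0,\cdot)$ is the closed convex hull of the gradients at $x_0$ of the functions $k^{-1}\arccos T$. So there are finitely many such functions $\psi_l=k_l^{-1}\arccos T_l$, and numbers $a_l\ge0$ with sum $a$, for which
$$
\Big|\sigma\nabla t-\sum_la_l\nabla\psi_l\Big|<c_0\eta
$$
at $x_0$. Choose a ball $O$ about $x_0$ on whose closure this inequality and $|T_l|<1$ hold.

By conjugation we may assume $s\ge0$. Put $m_l=\lfloor rsa_l/(\sigma k_l)\rfloor$ and $\psi=st-\sum_l(m_lk_l/r)\psi_l$. Let $\chi_1\in C_c^\infty(O)$ equal $1$ on $\operatorname{supp}\chi$. Then
$$
\chi e^{irst}=\chi e^{ir\psi}\prod_l\Big(\chi_1\mathsf T_{m_l}(T_l)+i\chi_1\sqrt{1-T_l^2}\;\mathsf U_{m_l-1}(T_l)\Big).
$$
Since $|\nabla\psi|\le c_0\eta+O(1/r)$, the factor $\chi e^{ir\psi}$ has order $2\eta$. The two polynomials in the $l$th factor have degree at most $a_lr$ and are bounded by $m_l+1$ on $E$. Their multipliers $\chi_1$ and $\chi_1\sqrt{1-T_l^2}$ are slow. So the whole product has order $a+3\eta$. $\square$

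### 5.4. The form defined by a feasible solution

Fix a feasible solution of $\mathbb Q_r$ and write $L_j=L_{y^j}$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the complex polynomials of degree at most $r$. Define
$$
[f,h]_j=L_j\big(\Pi f\;\overline{\Pi h}\big),\qquad[f,h]=\sum_j[f,h]_j.
$$
The objective value is $[1,1]$. The constraints $M_r(y^j)\succeq0$ and $M_r(z)\succeq0$ give
$$
0\le[f,f]_j\le[f,f]\le\|f\|^2. \tag{5.4}
$$
Therefore $[f,h]_j\simeq L_j(p\bar q)$ whenever $f,h$ have order less than $1$ and $p,q$ are their approximants. It follows that if $f,h$ have order $\theta$, $u$ has order $\theta'$, and $\theta+\theta'<1$, then
$$
[uf,h]_j\simeq[f,\bar uh]_j. \tag{5.5}
$$
In the same way, the localizing constraints give
$$
[g_{jk}f,f]_j\gtrapprox0\qquad\text{if $f$ has order less than }1. \tag{5.6}
$$

Call a real slow function $u$ *$j$-positive on $O$* if $[uf,f]_j\gtrapprox0$ for every $f$ of order less than $1$ that is supported in $O$. This depends only on the values of $u$ on $O$. The functions $1$ and $g_{jk}$ are $j$-positive. The property is preserved by sums and, by (5.5), by multiplication with squares of real slow functions.

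For example, suppose that $g_{jk}<0$ on the closure of a ball $O$. On $O$, the function $|g_{jk}|^{-1/2}$ agrees with a function in $C_c^\infty$. So $-1$ is $j$-positive on $O$, which means that
$$
[f,f]_j\simeq0\qquad\text{for $f$ of order less than $1$ supported in }O. \tag{5.7}
$$

The next lemma shows that multiplicities in the description of $S$ are harmless. Recovering a simple generator by means of Chebyshev polynomials is an idea used in one variable by Henrion and Safey El Din [8]. From now on,
$$
\varepsilon=\lambda^{-5/4}.
$$

**LEMMA 5.6.** *Let $x_0$ be an ordinary point with factor $t$, and suppose that $S$ misses $\{t<0\}$ near $x_0$. Then there is a ball $O$ about $x_0$ on which $t+\varepsilon$ is $j$-positive for every $j$.*

PROOF. Fix $j$. Some $g=g_{jk}$ is negative on $\{t<0\}$ near $x_0$. Write $g=t^mh$ with $h(x_0)\ne0$. Take $O$ so small that $h\neq0$ on the closure of the concentric ball $3O$. If $m=0$, the claim follows from (5.7) and the Cauchy–Schwarz inequality.

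If $m\ge2$ is even, then $h<0$ on $O$, so $-t^m$ is $j$-positive. The polynomial $q(s)=1+s+s^m$ is nonnegative on $\mathbb R$, hence a sum of squares. The claim follows from
$$
t+\varepsilon=\varepsilon q(t/\varepsilon)+\varepsilon^{1-m}(-t^m).
$$

If $m$ is odd, then $h>0$ on $O$, and the case $m=1$ is immediate. Let $m\ge3$. Put $u=c_1th$, with $c_1>0$ chosen so that $|u|\le1/2$ on $3O$. Then $u^m=c_1^mh^{m-1}g$ is $g$ times a square. Let
$$
N=\lceil\lambda^{2/3}\rceil,\qquad K=\frac{N(m-1)}2+1,\qquad\tau(s)=\frac{1-\mathsf T_N(1-s/2)}2.
$$
We have $\tau(0)=0$, $|\tau|\le1$ on $[0,4]$, $|\tau(s)|\le s^N$ for $s\ge4$, and $|\tau(s)|\ge1$ for $s\le-4/N^2$. Hence
$$
s+4N^{-2}+s^{2K}-s\,\tau(s)^{m-1}\ge0\qquad\text{on }\mathbb R,
$$
and this polynomial is a sum of squares. Moreover, $u\tau(u)^{m-1}=u^m(\tau(u)/u)^{m-1}$ is $g$ times a square. All degrees here are $O(N)=o(r)$. So for fixed $\theta_1<1$ and every polynomial $P$ of degree at most $\theta_1r$,
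$$
L_j\big((u+4N^{-2})|P|^2\big)\ge-L_j(|u^KP|^2)\ge-\|u^KP\|^2. \tag{5.8}
$$

Let $f$ be supported in $O$, with order $\theta<1$ and approximant $p$. Choose $\eta>0$ with $\theta+3\eta<1$. Let $\phi$ be the convolution of $\mathbb 1_{2O}$ with the Gaussian density of covariance $\lambda^{-1}I$. Then $0\le\phi\le1$, $\phi=1+O(e^{-c\lambda})$ on $O$, and $\phi=O(e^{-c\lambda})$ off $3O$. Also $|\hat\phi(\xi)|\le Ce^{-|\xi|^2/(2\lambda)}$. By Lemma 5.4(a), there is a polynomial $\Psi$ of degree at most $\eta r$ with $|\Psi-\phi|\le Ce^{-c\lambda}\omega^\eta$ on $E$, after decreasing $c>0$. Thus $P=p\Psi$ is also an approximant of $f$, for the order $\theta+\eta$.

On $3O$ we have $|u|^K\le2^{-K}$. On the rest of $E$,
$$
|u^K\Psi|\le e^{O(K\log K)-c\lambda}\omega^{2\eta}.
$$
Since $K$ is comparable to $\lambda^{2/3}$, the norm $\|u^KP\|$ is negligible. By (5.8), $u+4N^{-2}$ is $j$-positive on $O$. So is $t+4/(c_1hN^2)$, because $h>0$. Finally, $N^{-2}=o(\varepsilon)$, so $\varepsilon-4/(c_1hN^2)$ is the square of a slow function on $O$. Adding it proves the claim. $\square$

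### 5.5. The sharp estimate near an ordinary point

We first put Beurling's function in a form that the relaxation can use. Let $b(u)=\sin(\pi u)/(\pi u(u+1))$. Inserting $1/u=\sum_{l\ge0}1/((u+l)(u+l+1))$ in (5.1) gives $B(u)-1=\sum_{l\ge0}(u+l)\,b(u+l)^2$. That is,
$$
B(u)=1+B_0(u)+uB_1(u),\qquad B_0(u)=\sum_{l\ge0}l\,b(u+l)^2,\quad B_1(u)=\sum_{l\ge0}b(u+l)^2. \tag{5.9}
$$
Since $b(u)^2=O((1+|u|)^{-4})$, the nonnegative functions $B_0$ and $B_1$ are $O(1+|u|)$. Like their partial sums, they have spectrum in $[-2\pi,2\pi]$.

**PROPOSITION 5.7.** *Let $x_0\in\partial S\cap U$ be ordinary and let $\eta>0$. There is a neighborhood $O$ of $x_0$ such that every real $\chi\in C_c^\infty(O)$ satisfies*
$$
[\chi,\chi]\le\int_S\chi^2d\mu+\frac{(1+\eta)\pi}{2\lambda}\int_{\partial S}\chi^2\kappa\,w\,\delta^*(x,\mathbf n)\,d\mathcal H^{n-1}+o(1/\lambda).
$$

PROOF. Choose the sign of $t$ so that $S$ is locally $\{t\ge0\}$ or $\{t=0\}$. Choose $\sigma<\sigma_1$ with
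$$
\sigma_1\delta^*(x,\nabla t)<1<(1+\eta)\,\sigma\,\delta^*(x,\nabla t) \tag{5.10}
$$
at $x_0$. Take a ball $O\subset U$ on which this description of $S$ and (5.10) hold. Shrink it so that Lemma 5.5 applies with $\sigma_1$, giving an order $\theta<1$, and so that Lemma 5.6 applies to $t$, and also to $-t$ if $\kappa=2$.

*Step 1: reduction to one variable.* Put $e_s=\chi e^{i\lambda st}$ for $|s|\le\sigma_1$, and put $\mathsf k(s)=[e_{s/2},e_{-s/2}]$ for $|s|\le2\sigma_1$. We claim that
$$
[e_s,e_{s'}]\simeq\mathsf k(s-s'). \tag{5.11}
$$
Let $\chi_1\in C_c^\infty(O)$ equal $1$ on $\operatorname{supp}\chi$. By Lemma 5.4(c), there is an $h_0>0$ such that $\chi_1e^{i\lambda ht}$ has order $(1-\theta)/2$ for $|h|\le h_0$. For such $h$, (5.5) gives $[e_{s+h},e_{s'+h}]\simeq[e_s,e_{s'}]$, provided that all indices lie in $[-\sigma_1,\sigma_1]$. A bounded number of these steps leads from $(s,s')$ to $((s-s')/2,(s'-s)/2)$. This proves (5.11).

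For $F\in L^2(\mathbb R)$ with spectrum in $[-2\sigma_1,2\sigma_1]$, define
$$
\Lambda(F)=\int\hat F(s)\,\mathsf k(s)\,ds.
$$
Let $a_1,a_2$ have moderate $L^2$ norms and spectra in $[-\sigma_1,\sigma_1]$. Then $\int|\hat a_l|$ is moderate, so $\chi a_l(\lambda t)=\int\hat a_l(s)e_s\,ds$ has order $\theta$. Integrating (5.11) gives
$$
\Lambda(a_1\bar a_2)\simeq[\chi a_1(\lambda t),\chi a_2(\lambda t)]. \tag{5.12}
$$

Now let $F\ge0$ have spectrum in $[-2\sigma_1,2\sigma_1]$, with $\int(1+u^2)F(u)\,du$ moderate. Write $F=|a|^2$. Apply (5.12) to the pair $(a,a)$ and use (5.4). Then apply it to the pair $((u+\lambda\varepsilon)a,\,a)$ and use Lemma 5.6. We obtain
$$
0\lessapprox\Lambda(F)\lessapprox\int\chi^2F(\lambda t)\,d\mu,\qquad\Lambda\big((u+\lambda\varepsilon)F\big)\gtrapprox0. \tag{5.13}
$$
If $\kappa=2$, we also have $\Lambda((\lambda\varepsilon-u)F)\gtrapprox0$.

*Step 2: Beurling's function.* Let $\Theta$ be the convolution of $\mathbb 1_{[-\lambda^2,\lambda^2]}$ with a fixed real Schwartz function of integral $1$ whose spectrum lies in $[\sigma-\sigma_1,\sigma_1-\sigma]$. Then $\Theta(\lambda t)-1$ is negligible on $O$, and $\int(1+|u|)^3\Theta^2\,du$ is moderate. By (5.12), $\Lambda(\Theta^2)\simeq[\chi,\chi]$.

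Put $v_\pm(u)=\sigma(\lambda\varepsilon\pm u)/\pi$. The functions $\Theta^2B(v_\pm)$, $\Theta^2B_0(v_\pm)$ and $\Theta^2B_1(v_\pm)$ are all admissible as $F$ in (5.13). Hence (5.9) gives
$$
[\chi,\chi]\simeq\Lambda(\Theta^2)\lessapprox\Lambda\big(\Theta^2B(v_+)\big)\lessapprox\int\chi^2B(v_+(\lambda t))\,d\mu. \tag{5.14}
$$
If $\kappa=2$, then also $\Lambda(\Theta^2)\lessapprox\Lambda(\Theta^2B(v_-))$. The function $B(v_+)+B(v_-)-1$ is nonnegative, because $B\ge H$ and $v_++v_->0$. Adding the two inequalities for $\Lambda(\Theta^2)$ and using (5.13), we get in this case
$$
[\chi,\chi]\lessapprox\int\chi^2\big(B(v_+(\lambda t))+B(v_-(\lambda t))-1\big)\,d\mu. \tag{5.15}
$$

*Step 3: evaluation.* The image of $\chi^2\mu$ under $t$ has the continuous, compactly supported density
$$
m(s)=\int_{\{t=s\}}\chi^2w\,|\nabla t|^{-1}d\mathcal H^{n-1}.
$$
Since $\int(B-H)=1/2$ and $\varepsilon=o(1/\lambda)$, dominated convergence gives
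$$
\int\chi^2\big(B(v_\pm(\lambda t))-H(\pm t)\big)\,d\mu=\frac{\pi m(0)}{2\sigma\lambda}+o(1/\lambda).
$$
By (5.10), $1/(\sigma|\nabla t|)\le(1+\eta)\,\delta^*(x,\mathbf n)$. The proposition follows from (5.14) if $\kappa=1$, and from (5.15) if $\kappa=2$. $\square$

### 5.6. Singular points and the end of the proof

It remains to control the singular points of $\partial S$, the points outside $U$, and a neighborhood of infinity. Let $\Delta(x)$ be the distance from $x\in\mathbb R^n$ to the *complex* zero set of $G$.

**LEMMA 5.8.** *Let $\chi$ be real, smooth, and constant outside a compact set. Then*
$$
[\chi,\chi]\lessapprox\int_S\chi^2d\mu+C\int\frac{\chi^2\,d\mu}{(1+\lambda\Delta)^2},
$$
*where $C$ is independent of $\chi$ and $r$.*

PROOF. Fix a real Schwartz function $\varphi$ on $\mathbb R^n$ with $\int\varphi^2=1$ and spectrum in $\{|\xi|\le c_0/4\}$. The functions $\varphi_a(x)=\lambda^{n/2}\varphi(\lambda(x-a))$ have order $1/3$, and $\chi$ is slow. The $L^2(\mu)$ norm of $1-\int_{|a|\le\lambda}\varphi_a^2\,da$ is negligible. With $f_a=\chi\varphi_a$, (5.5) therefore gives
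$$
[\chi,\chi]\simeq\int_{|a|\le\lambda}[f_a,f_a]\,da. \tag{5.16}
$$

For $a\in S$, use $[f_a,f_a]\le\|f_a\|^2$. The integral $\int_S\varphi_a(x)^2da$ is always at most $1$. For $x\notin S$ it is at most $C(1+\lambda\Delta(x))^{-2}$, because $\operatorname{dist}(x,S)\ge\Delta(x)$. So the points $a\in S$ contribute an amount of the required form.

Next let $a\notin S$ with $\lambda\Delta(a)\ge1$. For each $j$, choose $g=g_{jk}$ with $g(a)<0$, and put $u=1-g/g(a)$. Factoring $g$ along the line from $a$ to $x$ gives
$$
|u(x)|\le\Big(1+\frac{|x-a|}{\Delta(a)}\Big)^D-1\le\frac{(1+\lambda|x-a|)^D}{\lambda\Delta(a)}.
$$
In particular, $1/|g(a)|$ and the coefficients of $u$ are moderate. The identity $u^2-1=(u-1)^2+2g/|g(a)|$ and (5.4)–(5.6) yield
$$
[f_a,f_a]_j\lessapprox[uf_a,uf_a]_j\le\|uf_a\|^2.
$$
Summing over $j$, we obtain
$$
[f_a,f_a]\lessapprox\frac{C}{(1+\lambda\Delta(a))^2}\int\chi^2\varphi_a^2\,(1+\lambda|x-a|)^{2D}\,d\mu(x).
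$$
By (5.4), this also holds when $\lambda\Delta(a)<1$. Now use
$$
1+\lambda\Delta(x)\le(1+\lambda\Delta(a))(1+\lambda|x-a|)
$$
and integrate over the points $a\notin S$ in (5.16). $\square$

**LEMMA 5.9.** *There are a finite set $\mathcal V$ of unit vectors and a constant $C$ such that, for every open set $\Omega$,*
$$
\lambda\int_\Omega\frac{e^{-|x|^2/4}\,dx}{(1+\lambda\Delta)^2}\le C\sum_{v\in\mathcal V}\int_{\pi_v(\Omega)}e^{-|x|^2/4}\,d\mathcal H^{n-1}.
$$
*Here $\pi_v$ is the orthogonal projection onto $v^\perp$.*

PROOF. Choose $\mathcal V$ so that no nonzero homogeneous polynomial of degree at most $D$ vanishes on it. Let $\Delta_v(x)=\inf\{|\zeta|:G(x+\zeta v)=0\}$ and $s=\min_{v\in\mathcal V}\Delta_v(x)$.

If $s>0$, the coefficient of $\zeta^l$ in $G(x+\zeta v)/G(x)$ has modulus at most $2^Ds^{-l}$ for each $v\in\mathcal V$. By the choice of $\mathcal V$,
$$
|G(x+z)/G(x)-1|\le C\sum_{l=1}^D(|z|/s)^l,\qquad z\in\mathbb C^n.
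$$
So $\Delta(x)\ge cs$, and hence $(1+\lambda\Delta)^{-2}\le C\sum_v(1+\lambda\Delta_v)^{-2}$.

On almost every line of direction $v$, the polynomial $G$ has at most $D$ complex zeros. The integral of $(1+\lambda\Delta_v)^{-2}$ along such a line is at most $2D/\lambda$. Fubini's theorem completes the proof. $\square$

PROOF OF THEOREMS 3.1 AND 3.2. Proposition 5.3 and (2.5) with $X=E$ give the estimate from below.

For the estimate from above, fix $\eta>0$. In both cases $w\le Ce^{-|x|^2/2}$. By Lemma 5.9, the region $\{|x|>R\}$ contributes at most $Ce^{-R^2/4}$ to $\lambda\int(1+\lambda\Delta)^{-2}d\mu$. Fix $R$ so that this is less than $\eta$.

Let $\Sigma$ be the set of points of $\partial S\cap E$ with $|x|\le R$ that are not ordinary or not in $U$. It is compact, and it is $\mathcal H^{n-1}$-null by Assumption 2.2. Its projections are therefore compact null sets. By Lemma 5.9, a small enough open neighborhood of $\Sigma$ also contributes less than $\eta$. Let $\Omega$ be the union of that neighborhood and $\{|x|>R\}$. Then, for all $r$,
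$$
\lambda\int_\Omega(1+\lambda\Delta)^{-2}\,d\mu\le2\eta. \tag{5.17}
$$

Cover the compact set $E\setminus\Omega$ by finitely many balls $O_1,\dots,O_q$, each of one of three kinds:

1. a ball contained in $S$;
2. a ball on whose closure, for each $j$, some $g_{jk}$ is negative;
3. a ball on which Proposition 5.7 holds.

Choose real smooth functions with $\sum_{l=0}^q\chi_l^2=1$ and $\chi_l\in C_c^\infty(O_l)$ for $l\ge1$, such that $\chi_0$ vanishes on $E\setminus\Omega$ and equals $1$ outside a compact set. By (5.5),
$$
[1,1]\simeq\sum_{l=0}^q[\chi_l,\chi_l].
$$
We estimate the terms of the three kinds by (5.4), (5.7) and Proposition 5.7, respectively. We estimate the term $l=0$ by Lemma 5.8 and (5.17). All these bounds are uniform in the feasible solution, so
$$
\limsup_{r\to\infty}\lambda\big(\sup\mathbb Q_r-\mu(S)\big)\le(1+\eta)\frac\pi2\mathcal A(S)+2C\eta.
$$
The constant $C$ does not depend on $\eta$. Letting $\eta\to0$ proves both theorems. $\square$

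PROOF OF THEOREM 3.4. Proposition 5.3 used only the local smoothness of the boundary, so the estimate from below is unchanged.

Write $S=\{t\ge0\}$, where $t$ is smooth, equals $-1$ outside a compact set, and has $\nabla t\ne0$ on $\{t=0\}$. Given $\nu\in\Phi_{2r}$, define $[\cdot,\cdot]$ as in Section 5.4 from the single functional $p\mapsto\int_Sp\,d\nu$. Then (5.4) and (5.5) hold. We check that (5.6) holds with $t$ in place of $g_{jk}$.

Fix a small $\theta>0$ and put $N=\lfloor\theta r/2\rfloor$. In the Fourier integral of $t+1$, discard the frequencies $|\xi|>\lambda^{1/2}$. Replace the remaining exponentials by their Taylor polynomials of degree $2N-1$. This gives a real polynomial $p$ such that, on all of $\mathbb R^n$,
$$
|t-p|\le\epsilon_r+C\lambda^N|x|^{2N}/(2N)!,
$$
with $\epsilon_r$ negligible. The right side is a polynomial, and on $E$ it is at most a negligible multiple of $\omega^\theta$. In case (G), this follows from $|x|^{2N}\le(4/\theta)^NN!\,\omega^\theta$. Adding it to $p$ gives an approximant of $t$ that is nonnegative on $S$. This proves (5.6).

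Thus $t$, and hence $t+\varepsilon$, is positive in the sense of Section 5.4, and the proof of Proposition 5.7 applies at every point of $\partial S$. Choose a partition $\sum\chi_l^2=1$ consisting of functions covered by that proposition, one function supported in $\{t>0\}$, and one function $\chi$ supported in $\{t<0\}$ and equal to $1$ outside a compact set. The function supported in $\{t>0\}$ is handled by (5.4). For $\chi$, apply (5.5) and (5.6) to the slow function $\chi/\sqrt{-t}$, which gives $[\chi,\chi]\simeq0$. Summing as above completes the proof. $\square$
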